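# UNIQUENESS AND NON-UNIQUENESS OF THE DISTRIBUTION WITH A GIVEN SADDLEPOINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a distribution is determined by the saddlepoint of an $M$-estimate of location, or by the large deviation rate of the estimate. For the logistic score either function, known only near the location parameter, determines every non-degenerate distribution, and Lévy's continuity theorem holds in both directions without moment conditions. For Huber's score, and for every score obtained by clipping a smooth odd function with positive derivative, uniqueness fails. Each symmetric distribution with a positive continuous density and regular tails, including the normal and the Cauchy, shares its saddlepoint with an infinite-dimensional family of distributions, and its rate with another such family. For these distributions a Tauberian theorem gives the exact logarithmic order of the accuracy with which Huber's saddlepoint fixes the tail. It follows that they are determined by the saddlepoints for any two distinct tuning constants.

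*Key Words and Phrases:* Continuity theorem, Large deviations, $M$-estimate, Maximum principle, Saddlepoint approximations, Tauberian theorem, Volterra equation.

## 1. Introduction

The saddlepoint method of Daniels (1954) was carried over to $M$-estimates by Field and Hampel (1982) and Daniels (1983); see also Field and Ronchetti (1990). These approximations are built on a function of one variable, the saddlepoint, which Field (1985) used to study the approach to normality. Takeuchi (2006) argued that this function carries much information about the underlying distribution. He showed that weak convergence implies convergence of the saddlepoints, related the growth of the saddlepoint to the tail probability, and asked about a correspondence between the distribution and the measure induced by its saddlepoint. Our subject is the converse problem: can the distribution be recovered?

Let $X_1,\dots,X_n$ be a sample from $F$, and let $\hat\theta_n$ be a root of $\sum\psi(X_i-\theta)=0$, where the score $\psi$ is monotone. Put

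$$m_F(t,a)=\int e^{a\psi(x-t)}\,dF(x),\qquad g_F=\partial_a m_F,\qquad I_F(t)=-\log\inf_a m_F(t,a).$$

Let $J_F$ be the open interval of real $t$ such that $F$ has mass strictly on both sides of $t$. For $t\in J_F$ the function $m_F(t,\cdot)$ is strictly convex. Its minimum point $\alpha_F(t)$, the only root of $g_F(t,a)=0$, is the *saddlepoint*. The saddlepoint approximation to the density of $\hat\theta_n$ is $n^{1/2}e^{-nI_F(t)}$ times a factor free of $n$. By Chernoff (1952), $I_F$ governs the large deviations of $\hat\theta_n$, and we call it the *rate*.

Two cases are classical. For the mean, $\alpha_F$ is the inverse of the derivative of the cumulant generating function, so it determines $F$ when exponential moments exist; see Takeuchi (2013) for this setting. For the median and continuous $F$ we have $2\alpha_F=\log\{F/(1-F)\}$. We know of no earlier result on uniqueness or non-uniqueness for a continuous bounded score.

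The answer turns out to depend on the score. In Section 2 we prove that for $\psi=\tanh$ each of $\alpha_F$ and $I_F$ determines any non-degenerate $F$, and we invert the saddlepoint. For other smooth scores with positive bounded derivative we obtain uniqueness for generic $F$. Section 3 gives the continuity theorem for $\tanh$ in both directions. Sections 4 and 5 treat clipped scores and the distributions in (A. 3) below. In Section 4 we show that if $G\ne F$ has the same saddlepoint as $F$ for Huber's score with constant $k$, then

$$\limsup_{x\to\infty}\frac{\log|G(x)-F(x)|}{\int_0^x\Lambda(u)\,du}=-\frac1{2k},\qquad\text{where }\ \Lambda(x)=-\log(1-F(x)).\tag{1.1}$$

In Section 5 we show that such $G$ exist. Indeed any small symmetric perturbation of the density on $[-k,k]$ can be prescribed, subject to one scalar condition, and the same holds for the rate. Thus Huber's saddlepoint fixes the tails with great accuracy, while near $F$ it fixes only one number about the centre.

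The first of the following assumptions is always in force. The other two are used only in Sections 4 and 5.

(A. 1) The score $\psi$ is bounded, continuous, odd and nondecreasing, with $\psi(x)>0$ for $x>0$. We write $M=\sup\psi$.

(A. 2) The score is *clipped*: for some $k>0$ it equals $M$ on $[k,\infty)$, and its restriction to $[-k,k]$ is $C^3$ with positive derivative. We write $b$ and $B$ for the minimum and maximum of that derivative.

(A. 3) $F$ is symmetric about the origin and has a positive continuous density $f$. As $x\to\infty$,

$$\Lambda(x+1)\sim\Lambda(x),\qquad \log f(x)=o\Big(\int_0^x\Lambda(u)\,du\Big).$$

NOTE 1.1. Huber's score $\max(-k,\min(k,x))$ satisfies (A. 2) with $M=k$ and $b=B=1$. Condition (A. 3) holds for the normal, Laplace, logistic, Cauchy and Student distributions, for finite scale mixtures of normals, and for Huber's least favourable distribution.

NOTE 1.2. Setting $\psi(\pm\infty)=\pm M$ extends all the definitions to probability measures on the compact space $\overline{\mathbf R}=[-\infty,\infty]$. If $F_n\to G$ weakly on $\overline{\mathbf R}$ and $a_n\to a$, then $m_{F_n}(t,a_n)\to m_G(t,a)$, and likewise for $g$. For $t\in J_G$ the function $g_G(t,\cdot)$ changes sign at $\alpha_G(t)$. Hence $t\in J_{F_n}$ eventually, $\alpha_{F_n}(t)\to\alpha_G(t)$ and $I_{F_n}(t)\to I_G(t)$. This is essentially Theorem 3.1 of Takeuchi (2006).

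Also $I_G(t)=\infty$ when all the mass lies strictly on one side of $t$. So any open interval on which $I_G$ is finite is contained in $J_G$.

## 2. Uniqueness of the Distribution

We first take $\psi=\tanh$, to which the scores $M\tanh(cx)$ reduce by scaling. Let $F$ be a non-degenerate distribution on $\mathbf R$, and let $\theta\in J_F$ be its location parameter, the root of $g_F(t,0)=0$. By the implicit function theorem $\alpha_F$ is real analytic on $J_F$. It vanishes at $\theta$ and is positive to the right of $\theta$.

Because $\psi'=1-\psi^2$, every probability measure $G$ on $\overline{\mathbf R}$ satisfies the heat equation

$$\partial_t m_G=a\,(\partial_a^2m_G-m_G),\qquad m_G(t,0)=1.\tag{2.1}$$

The saddlepoint equation is a Neumann condition for (2.1) on the graph of the saddlepoint. This allows us to use the classical parabolic maximum principle (Protter and Weinberger (1967)) in the following form.

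LEMMA 2.1. *Let $\gamma\in C^1[\theta,T]$ vanish at $\theta$ and be positive elsewhere, and let $U$ be the difference of two smooth solutions of (2.1). If at each point $(t,\gamma(t))$ either $U\le0$ or $\partial_aU=0$, then $U\le 0$ on*

$$\Omega_\gamma=\{(t,a):\theta\le t\le T,\ 0\le a\le\gamma(t)\}.$$

PROOF. Suppose that $U$ has a positive maximum over $\Omega_\gamma$ at $(t_0,a_0)$. Then $a_0>0$ and $t_0>\theta$. Whether or not the point lies on the graph of $\gamma$, we have $\partial_aU=0$ there, and hence $\partial_a^2U\le0$. Approach the point from smaller $t$, horizontally if $a_0<\gamma(t_0)$ and along the graph otherwise. This gives $\partial_tU\ge0$. But (2.1) gives $\partial_tU\le-a_0U<0$. □

THEOREM 2.2. *Let $\psi=\tanh$, let $F$ be non-degenerate, and let $G$ be a probability measure on $\overline{\mathbf R}$. Either of the following conditions implies $G=F$.*

(i) *$g_G(t,\alpha_F(t))=0$ on a subset of $J_F$ with a limit point in $J_F$. This holds in particular if $\alpha_G=\alpha_F$ on such a set.*

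(ii) *$I_G=I_F$ on an open interval containing $\theta$.*

PROOF. Put $U=m_F-m_G$ and take $T>\theta$ close to $\theta$. Under (i), analyticity gives $g_G(t,\alpha_F(t))=0$ on all of $J_F$. Lemma 2.1, applied to $U$ and $-U$, shows that $U=0$ on $\Omega_{\alpha_F}$.

Under (ii), Note 1.2 gives $[\theta,T]\subset J_G$. Since $I_G(\theta)=0$, we have $\alpha_G(\theta)=0$. On $(\theta,T]$ we have $g_G(t,0)\le0$ and $I_G(t)>0$, so $\alpha_G(t)>0$. The functions $m_F(t,\cdot)$ and $m_G(t,\cdot)$ have the same minimum value. Therefore $U\le0$ on the graph of $\alpha_F$, and $U\ge0$ on the graph of $\alpha_G$. By Lemma 2.1, $U=0$ on $\Omega_{\alpha_F}\cap\Omega_{\alpha_G}$.

In both cases the entire function $U(T,\cdot)$ vanishes on an interval. So $\tanh(X-T)$ has the same law under $F$ and under $G$, and $G=F$. □

The distribution can also be recovered explicitly. Translate so that $\theta=0$, put $\tau=\tanh t$, and write $\alpha_F(t)=a_1\tau+a_2\tau^2+\cdots$. Here $a_1=\int\psi'\,dF\big/\int\psi^2\,dF>0$. Define polynomials $q_n$ by

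$$\frac{y-\tau}{1-y\tau}\exp\Big[(a_1\tau+a_2\tau^2+\cdots)\frac{y-\tau}{1-y\tau}\Big]=\sum_{n\ge0}q_n(y)\tau^n.\tag{2.2}$$

PROPOSITION 2.3. *The polynomial $q_n$ depends only on $a_1,\dots,a_n$, has degree exactly $n+1$, and satisfies $\int q_n(\tanh x)\,dF(x)=0$. Hence the Taylor coefficients of the saddlepoint give all the moments of $\tanh X$ recursively.*

PROOF. With $y=\tanh x$, the left side of (2.2) is the integrand of the saddlepoint equation. For small $\tau$ the series converges uniformly in $|y|\le1$, so each coefficient has integral zero. Only monomials $y^l\tau^n$ with $l\le n+1$ occur, and those with $l=n+1$ sum to

$$\frac y{1-y\tau}\exp\frac{a_1y\tau}{1-y\tau}.$$

Thus the coefficient of $y^{n+1}$ in $q_n$ is $\sum_{i=0}^n\binom ni a_1^i/i!>0$. □

For a general score there is no heat equation, but a weaker conclusion holds. Call a non-degenerate $F$ *determinate* if it is the only probability measure $G$ on $\overline{\mathbf R}$ with $g_G(t,\alpha_F(t))=0$ throughout $J_F$.

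PROPOSITION 2.4. *Let $\psi$ have a continuous, bounded and positive derivative on $\mathbf R$. Then every non-degenerate distribution with finite support is determinate. The determinate distributions contain a dense $G_\delta$ set in the weak topology.*

PROOF. Let the two largest atoms of $F$ be $0$ and $-d$, and put $a=\alpha_F(-s)$. Since $g_F(0,\cdot)<0$, we have $a\to\infty$ as $s\downarrow0$, and by continuity $a$ takes all large values. For small $s$ the saddlepoint equation gives $F(\{0\})\psi(s)\le Me^{-ca}$ with $c=\psi(d/2)$. Hence $s=O(e^{-ca})$.

Given $G$ as in the definition, choose $\lambda$ so that $\mu=G-\lambda F$ has no atom at $0$. Suppose that $\mu\ne0$. Let $\nu$ be its image under $\psi$, let $y^*$ be the largest point of the support of $\nu$, and put $y_0=y^*-c/2$. Replacing $s$ by $0$ in the identity $\int\psi(x+s)e^{a\psi(x+s)}d\mu=0$ causes an error $O(as\,e^{ay^*})$. Therefore $\int ye^{ay}d\nu=O(e^{ay_0})$.

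The entire function $\int_{y>y_0}ye^{z(y-y_0)}d\nu(y)$ has exponential type, and it is bounded on the left half-plane and on the positive axis. By the Phragmén–Lindelöf and Liouville theorems it is constant. It tends to zero as $z\to-\infty$, so it vanishes. As $\nu(\{0\})=0$, the measure $\nu$ vanishes on $(y_0,\infty)$, a contradiction. Hence $\mu=0$ and $G=F$.

Finally fix a metric for weak convergence on $\overline{\mathbf R}$. Consider those $F$ which admit a solution $G$ at distance at least $1/j$. By compactness and Note 1.2, they form a closed subset of the non-degenerate distributions. This set contains no finitely supported $F$, so it is nowhere dense. Baire's theorem gives the last assertion. □

## 3. Continuity Theorem

For the logistic score the saddlepoint can take the place of the characteristic function in Lévy's theorem.

THEOREM 3.1. *Let $\psi=\tanh$, let $F$ be non-degenerate, and let $E\subset J_F$ be an open interval containing its location parameter. For any sequence of distributions $F_n$ the following are equivalent:*

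(a) *$F_n\to F$ weakly;*

(b) *$\alpha_{F_n}(t)\to\alpha_F(t)$ for every $t\in E$;*

(c) *$I_{F_n}(t)\to I_F(t)$ for every $t\in E$.*

PROOF. By Note 1.2, (a) implies (b) and (c). For the converses, let $G$ be a subsequential limit of $F_n$ on $\overline{\mathbf R}$. Under (b) we obtain $g_G(t,\alpha_F(t))=0$ on $E$. Under (c) we obtain $m_G(t,a)\ge e^{-I_F(t)}$ for $t\in E$ and all $a$, so Note 1.2 gives first $E\subset J_G$ and then $I_G=I_F$ on $E$. In either case $G=F$ by Theorem 2.2. □

The limit need not be known in advance. Growth of the saddlepoint at infinity then plays the part of continuity of the characteristic function at zero.

COROLLARY 3.2. *Let $\psi=\tanh$. Suppose that $\alpha_{F_n}(t)$ has a finite limit $\alpha_*(t)$ for every real $t$, and that $\alpha_*(t)\to\pm\infty$ as $t\to\pm\infty$. Then $F_n$ converges weakly to a distribution on $\mathbf R$ with saddlepoint $\alpha_*$.*

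PROOF. A subsequential limit $G$ satisfies $g_G(t,\alpha_*(t))=0$ for all $t$. If some $t$ were outside $J_G$, this would force $G$ to be the unit mass at $t$, which violates the equation at other points. So $J_G=\mathbf R$ and $\alpha_G=\alpha_*$. When $\alpha_*(t)>0$ the equation gives $G(\{\infty\})e^{M\alpha_*(t)}\le1$. Hence $G(\{\infty\})=0$, and similarly $G(\{-\infty\})=0$. Up to here only (A. 1) has been used. Theorem 3.1 now applies with $F=G$. □

## 4. Tauberian Property for Clipped Scores

From now on we assume (A. 2) and (A. 3). Rescaling $x$ and $\psi$ preserves these assumptions and the assertions of Theorems 4.4 and 5.2. In the lemmata and proofs we therefore take $k=M=1$, so that $b\le1\le B$. Derivatives of $\psi$ at $\pm1$ are taken from inside. Constants $C$ may depend on $\psi$, on $F$ and on the fixed exponents in use.

Write $\alpha=\alpha_F$. This function is odd, and positive for $t>0$. Put $A(t)=\int_0^t\alpha(u)\,du$, which is even.

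LEMMA 4.1. *We have $2\alpha(t)\sim\Lambda(t)$ as $t\to\infty$. Moreover there is a $c\in(0,1]$ such that*

$$\partial_a^2m_F(t,\alpha(t))\ge c\,m_F(t,\alpha(t))\ge c\,e^{-|\alpha(t)|},\qquad t\in\mathbf R.\tag{4.1}$$

The first assertion is the version, for our scores and tails, of Theorem 4.1 in Takeuchi (2006). Related bounds for Huber's score are in Takeuchi (1999).

PROOF. Let $a=\alpha(t)>0$. The integrals of $|\psi(x-t)|e^{a\psi(x-t)}$ with respect to $F$ over $x>t$ and over $x<t$ have a common value $Z$, and

$$e^{a-\Lambda(t+1)}\le Z\le e^{a-\Lambda(t)},\qquad e^{-a}F(t-1)\le Z\le e^{-a}+e^{-\Lambda(t-1)}.$$

Hence $2a\ge\Lambda(t)+o(1)$. By (A. 3) it follows that $e^{-\Lambda(t-1)}=o(e^{a-\Lambda(t+1)})$, and then $2a\le\Lambda(t+1)+o(1)$. This proves the first assertion.

The set where $|\psi(x-t)|\le1/2$ contributes at most $e^{a/2-\Lambda(t-1)}=o(e^{-a})$ to $m_F(t,a)$, while $m_F(t,a)\ge e^{-a}$. This gives (4.1) for large $t$. Continuity and symmetry give it for all $t$. □

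It follows that $\alpha(t+v)\sim\alpha(t)$ uniformly for bounded $v$, and consequently $\alpha=o(A)$ as $t\to\infty$. Call a function of $t$ *moderate* if it is bounded by $C_\eta e^{\eta A(t)}$ for every $\eta>0$, uniformly in any further variables present. Sums and products of moderate functions are moderate. For $|v|\le2$, the functions

$$e^{C|\alpha(t)|},\qquad e^{C|A(t+v)-A(t)|},\qquad f(t+v),\qquad 1/f(t+v)$$

are moderate, the last two by (A. 3).

For a locally bounded function $D$ put

$$N_D(t,a)=\int_{-1}^1\psi'(u)e^{a\psi(u)}D(t+u)\,du.$$

Integration by parts gives, for any distribution function $G$,

$$m_G(t,a)=e^a-aN_G(t,a).\tag{4.2}$$

If $D\in C^1$, then $N_D$ is entire in $a$ and $C^2$ in $t$: one derivative falls on $D$, and the other on the kernel and the limits after the substitution $x=t+u$. For $i\le2$, fixed $l$, and complex $a$ with $|a-\alpha(t)|\le1$, this gives

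$$|\partial_t^i\partial_a^lN_D(t,a)|\le(\text{moderate})\cdot\max_{|x-t|\le1}\big(|D(x)|+|D'(x)|\big).\tag{4.3}$$

By (4.1)–(4.3) and the implicit function theorem, $\alpha$ is $C^2$ and its first two derivatives are moderate. With $\psi$ evaluated at $x-t$,

$$\alpha'(t)=\int\psi'\,(1+\alpha\psi)e^{\alpha\psi}\,dF\Big/\int\psi^2e^{\alpha\psi}\,dF.$$

In view of (4.1), this shows that

$$|\alpha'|\le C(1+|\alpha|),\qquad\text{and}\qquad \alpha'(t)>0\ \text{ whenever }|\alpha(t)|\le1.\tag{4.4}$$

We shall use the two linear operators

$$L_0D(t)=N_D(t,\alpha(t)),\qquad L_1D(t)=\partial_a(aN_D)(t,\alpha(t)).$$

By (4.2),

$$g_G(t,\alpha(t))=-L_1(G-F)(t).\tag{4.5}$$

The operator $L_0$ will appear as the linearization of the rate. Fix $j\in\{0,1\}$ and write $L=L_j$. Then $LD(t)=\int_{-1}^1\kappa(t,u)D(t+u)\,du$, where

$$\kappa(t,u)=P(t,u)e^{\alpha(t)\psi(u)},\qquad P(t,u)=\psi'(u)\big(1+j\alpha(t)\psi(u)\big).$$

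LEMMA 4.2. *Let $D$ be locally bounded and right-continuous, and let $(LD)'$ denote the right derivative. For $t\ge0$,*

$$D(t+1)=p(t)D(t-1)+\int_0^2R(t,v)D(t+1-v)\,dv+\frac{(LD)'(t)-\lambda(t)LD(t)}{\kappa(t,1)}.\tag{4.6}$$

*Here $p,\lambda,R$ do not depend on $D$. They are $C^1$, they and their first derivatives are moderate, and*

$$|p(t)|\le e^{-2\alpha(t)},\qquad |R(t,v)|\le C(1+\alpha(t))\,v\,e^{-b\alpha(t)v}.\tag{4.7}$$

*If $LD\equiv0$ and $\alpha(t)\ge2$, then also*

$$|D(t-1)|\le3e^{2\alpha(t)}|D(t+1)|+C\alpha(t)\int_0^2v\,e^{B\alpha(t)v}|D(t-1+v)|\,dv.\tag{4.8}$$

PROOF. Put $Q=\partial_tP-\partial_uP+(\alpha'\psi-\alpha\psi')P$. Differentiation gives

$$(LD)'(t)=\kappa(t,1)D(t+1)-\kappa(t,-1)D(t-1)+\int_{-1}^1Q(t,u)e^{\alpha(t)\psi(u)}D(t+u)\,du.\tag{4.9}$$

Subtract $\lambda LD$, where $\lambda=Q(t,1)/P(t,1)$. We obtain (4.6) with

$$p=\frac{1-j\alpha}{1+j\alpha}e^{-2\alpha},\qquad R(t,v)=-\frac{(Q-\lambda P)(t,1-v)}{P(t,1)}\,e^{\alpha(\psi(1-v)-1)}.$$

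The smoothness and moderateness follow from these formulas.

By (4.4), the $C^1$ norms in $u$ of $P$ and $Q$ are at most $C(1+j\alpha)$ and $C(1+\alpha)(1+j\alpha)$ respectively. Also $P(t,1)\ge b(1+j\alpha)$. The choice of $\lambda$ makes $Q-\lambda P$ vanish at $u=1$, so

$$|(Q-\lambda P)(t,1-v)|\le C(1+\alpha)P(t,1)\,v.$$

Since $\psi(1-v)-1\le-bv$, (4.7) follows.

When $\alpha\ge2$ we have $|P(t,-1)|\ge P(t,1)/3$. Repeat the argument with $Q(t,-1)/P(t,-1)$ in place of $\lambda$, solve for $D(t-1)$, and use $\psi(v-1)+1\le Bv$. This gives (4.8). □

The factor $v$ in (4.7) is what forces solutions to decay.

LEMMA 4.3. *Let $0<\beta<b$, $w=e^{-\beta A}$ and $S\ge0$. Let $y\ge0$ be measurable and locally bounded on $[-1,\infty)$, with $y\le S$ on $[-1,1]$ and*

$$y(t+1)\le|p(t)|y(t-1)+\int_0^2|R(t,v)|y(t+1-v)\,dv+Sw(t+1),\qquad t\ge0.$$

*Then $y\le CSw$, where $C$ does not depend on $y$ or $S$.*

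PROOF. Take $\beta'\in(\beta,b)$. For large $t$ and $0\le v\le2$ we have $w(t+1-v)\le e^{\beta'\alpha(t)v}w(t+1)$. By (4.7),

$$|p|\,w(t-1)+\int_0^2|R|\,w(t+1-v)\,dv\le\Big(e^{-2(1-\beta')\alpha}+\frac{C(1+\alpha)}{(b-\beta')^2\alpha^2}\Big)w(t+1).$$

There is a $T$ such that the bracket is at most $1/2$ for $t\ge T$. Gronwall's inequality on successive intervals of length 2 gives $y\le CS$ on $[-1,T+1]$. For any $X$, the finite number $S_X=\sup_{[-1,X]}y/w$ therefore satisfies $S_X\le\max(CS,\ S_X/2+S)$. This bounds $S_X$ by $CS$, independently of $X$. □

THEOREM 4.4. *Assume (A. 2) and (A. 3). If $G\ne F$ is any distribution with $\alpha_G=\alpha_F$ on $\mathbf R$, then*

$$-\frac B{2M}\le\limsup_{x\to\infty}\frac{\log|G(x)-F(x)|}{\int_0^x\Lambda(u)\,du}\le-\frac b{2M}.$$

*In particular (1.1) holds for Huber's score.*

PROOF. Put $D=G-F$, so that $L_1D=0$ by (4.5). Lemmata 4.2 and 4.3 give $D(x)=O(e^{-\beta A(x)})$ as $x\to\infty$ for every $\beta\in(0,b)$. Since $2A(x)\sim\int_0^x\Lambda$, the upper bound follows.

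For the lower bound we show that $D=O(e^{-\beta A})$ with $\beta>B$ is impossible. Take $\beta'\in(B,\beta)$, and let $S$ be the supremum of $|D|e^{\beta A}$ over $[T-1,\infty)$, which is then finite. For large $T$, (4.8) gives

$$S\le S\,\sup_{t\ge T}\Big(3e^{-2(\beta'-1)\alpha(t)}+\frac C{(\beta'-B)^2\alpha(t)}\Big)\le\frac S2.$$

Hence $S=0$. As $D\not\equiv0$, there is a least real $x_1$ such that $D=0$ on $[x_1,\infty)$.

Let $s_0>0$ be small. For $0<s\le s_0$ put $t=x_1+1-s$ and

$$K_s(v)=\kappa(t,v-1),\qquad W_1(s)=\int_0^sD(x_1-y)\,dy,\qquad W_2(s)=\int_0^sW_1(y)\,dy.$$

The equation $L_1D(t)=0$ reads $\int_0^sK_s(s-y)D(x_1-y)\,dy=0$. Integrating by parts once and twice, we get

$$K_s(0)W_1(s)+\int_0^sK_s'(s-y)W_1(y)\,dy=0,\tag{4.10}$$

$$K_s(0)W_1(s)+K_s'(0)W_2(s)+\int_0^sK_s''(s-y)W_2(y)\,dy=0.\tag{4.11}$$

Here $K_s(0)=\psi'(1)(1-\alpha(t))e^{-\alpha(t)}$.

If $\alpha(x_1+1)\ne1$, then $K_s(0)$ stays away from zero, and (4.10) gives $\max|W_1|\le O(s_0)\max|W_1|$ on $[0,s_0]$. So $W_1=0$ there.

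If $\alpha(x_1+1)=1$, then (4.4) gives $\alpha(t)<1$, and hence $K_s(0)>0$. Moreover $K_s'(0)\to\psi'(1)^2/e>0$ as $s\to0$. At a point $s\in(0,s_0]$ where $|W_2|$ is largest we have $W_1W_2\ge0$, so the first two terms of (4.11) cannot cancel. Hence $|W_2(s)|\le O(s_0)|W_2(s)|$, and $W_2=0$ on $[0,s_0]$.

In both cases right-continuity gives $D=0$ on $[x_1-s_0,\infty)$. This contradicts the choice of $x_1$. □

NOTE 4.5. Since $\Lambda(x)=o(\int_0^x\Lambda)$, the saddlepoint fixes the tail up to an error smaller than every power of $1-F(x)$. For the standard normal distribution and Huber's score, (1.1) becomes

$$\limsup_{x\to\infty}x^{-3}\log|G(x)-F(x)|=-\frac1{12k}.$$

COROLLARY 4.6. *Let $F$ satisfy (A. 3), and consider Huber's scores with two constants $k_1\ne k_2$. Then $F$ is the only distribution having its two saddlepoints. Moreover $F_n\to F$ weakly if and only if both saddlepoints of $F_n$ converge to those of $F$ at every real $t$.*

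PROOF. The left side of (1.1) cannot equal both $-1/(2k_1)$ and $-1/(2k_2)$, which proves uniqueness. If both saddlepoints converge, the argument of Corollary 3.2 shows that every subsequential limit is a distribution on $\mathbf R$ with the same two saddlepoints as $F$. It is therefore $F$. The converse is Note 1.2. □

This resembles the two-radius theorems of integral geometry (Zalcman (1972)), except that no ratio $k_1/k_2\ne1$ has to be excluded.

## 5. Non-uniqueness for Clipped Scores

Let $\mathcal X$ and $\mathcal Y$ be the Banach spaces of odd complex-valued functions on $\mathbf R$, of class $C^1$ and $C^2$ respectively, with finite norms

$$\|D\|=\sup e^{bA/2}\big(|D|+|D'|\big),\qquad\|r\|_*=\sup e^{3bA/4}\big(|r|+|r'|+|r''|\big).$$

Since $1/f$ is moderate, a real $D\in\mathcal X$ of small norm satisfies $|D'|\le f/2$. Then $F+D$ is a symmetric distribution function with a positive continuous density.

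For odd $D$ we have $N_D(-t,-a)=-N_D(t,a)$, so $LD$ is odd. By (4.9), $(LD)'(0)$ depends only on the restriction $D_0$ of $D$ to $[-1,1]$. We denote it by $\ell(D_0)$. The next lemma uses the method of steps for delay equations (Bellman and Cooke (1963)).

LEMMA 5.1. *Let $L$ be $L_0$ or $L_1$. Let $D_0\in C^1[-1,1]$ be odd, and let $r\in\mathcal Y$ satisfy $r'(0)=\ell(D_0)$. Then exactly one $D\in\mathcal X$ extends $D_0$ and satisfies $LD=r$. It is real for real data, and*

$$\|D\|\le C\big(\|D_0\|_{C^1}+\|r\|_*\big).$$

PROOF. Uniqueness follows from (4.6) and Lemma 4.3 with $S=0$.

For existence, subtract an odd $C^1$ extension of $D_0$ supported in $[-2,2]$, with norm at most $C\|D_0\|_{C^1}$. This reduces the problem to $D_0=0$ and $r'(0)=0$. As $r$ is odd, also $r(0)=r''(0)=0$. Thus $\omega=(r'-\lambda r)/\kappa(\cdot,1)$ is $C^1$ on $[0,\infty)$, and

$$\omega(0)=\omega'(0)=0,\qquad |\omega(t)|+|\omega'(t)|\le C\|r\|_*\,e^{-2bA(t+1)/3}.$$

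Set $D=0$ on $[-1,1]$ and require

$$D(t+1)=p(t)D(t-1)+\int_{t-1}^{t+1}R(t,t+1-x)D(x)\,dx+\omega(t),\qquad t\ge0.\tag{5.1}$$

On successive intervals of length 2 this is a Volterra equation of the second kind. It has a solution, which is continuous on $[-1,\infty)$ because $\omega(0)=0$. The integral in (5.1) is then $C^1$ in $t$, and its derivative is bounded by a moderate function times $\max_{|x-t|\le1}|D(x)|$. Since $\omega'(0)=0$, we get $D'(1+)=0$. Step by step it follows that $D\in C^1[-1,\infty)$.

Lemma 4.3 with $\beta=2b/3$ gives $|D|\le C\|r\|_*e^{-2bA/3}$. Differentiating (5.1), we then find

$$|D'(t+1)|\le|p(t)|\,|D'(t-1)|+C\|r\|_*\,e^{-bA(t+1)/2}.$$

A second application of Lemma 4.3 gives $|D'|\le C\|r\|_*e^{-bA/2}$.

Extend $D$ as an odd function. Comparison of (4.6) with (5.1) shows that $(LD-r)'=\lambda(LD-r)$ on $[0,\infty)$. Since $LD-r$ vanishes at $0$ and is odd, it vanishes everywhere. □

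For a symmetric distribution $H$ with a continuous density put

$$u_H=\int\psi'\,dH,\qquad v_H=\int\psi^2\,dH.$$

Both numbers depend only on the restriction of $H$ to $[-k,k]$, and $v_H/u_H^2$ is the asymptotic variance of $\sqrt n\,\hat\theta_n$. The function $m_H$ is $C^2$, with Taylor expansion $1-u_Hat+v_Ha^2/2+o(t^2+a^2)$ at the origin. Hence

$$\alpha_H'(0)=\frac{u_H}{v_H},\qquad I_H(t)=\frac{u_H^2}{2v_H}\,t^2+o(t^2).\tag{5.2}$$

So the saddlepoint and the rate each impose one condition on the central part of the distribution. Near $F$ they impose no other.

THEOREM 5.2. *Assume (A. 2) and (A. 3). There is an $\varepsilon>0$ with the following property. Let $H$ be a symmetric distribution with a continuous density $h$ such that $|h-f|\le\varepsilon$ on $[-k,k]$. Let $\mathcal G$ be the class of symmetric distributions with a positive continuous density which coincide with $H$ on $[-k,k]$.*

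(i) *Some $G\in\mathcal G$ satisfies $\alpha_G=\alpha_F$ on all of $\mathbf R$ if and only if $u_H/v_H=u_F/v_F$.*

(ii) *Some $G\in\mathcal G$ satisfies $I_G=I_F$ on all of $\mathbf R$ if and only if $u_H^2/v_H=u_F^2/v_F$.*

PROOF. Necessity follows from (5.2). For sufficiency let $D_0$ be the restriction of $H-F$ to $[-1,1]$. It is odd, and $\|D_0\|_{C^1}\le2\varepsilon$.

(i) Differentiating (4.5) at $t=0$ gives, for the operator $L_1$,

$$\ell(D_0)=u_H-\alpha'(0)v_H=0.$$

Lemma 5.1 provides a real extension $D$ with $L_1D=0$ and $\|D\|\le C\varepsilon$. For small $\varepsilon$ the function $G=F+D$ belongs to $\mathcal G$, and $\alpha_G=\alpha$ by (4.5).

(ii) This problem is nonlinear. We first compute the change of the rate, then estimate its nonlinear part, and finally apply the contraction principle.

For $D\in\mathcal X$ put

$$\phi(t,z)=g_F(t,\alpha(t)+z),\qquad n_D(t,z)=\partial_a(aN_D)(t,\alpha(t)+z).$$

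We have $\phi(t,0)=0$, and $|\partial_z^2\phi|\le e\,m_F(t,\alpha(t))$ for complex $|z|\le1$. With $\delta=c/e$, (4.1) therefore gives

$$|\phi(t,z)|\ge\frac c2\,|z|\,e^{-|\alpha(t)|},\qquad|z|\le\delta.$$

Call a quantity *small* if it and its first two $t$-derivatives are bounded by $\|D\|e^{-bA/2}$ times a moderate function independent of $D$. By (4.2) and (4.3), $n_D/\phi$ is small on the circle $|z|=\delta$. Hence there is a $\rho_0>0$ such that $|n_D/\phi|\le1/2$ on this circle for all $t$, whenever $\|D\|\le\rho_0$. We take $\rho_0$ so small that also $|D'|\le f/2$.

By Rouché's theorem, for $0\le s\le1$ the function $\phi-sn_D$ has exactly one zero in $|z|<\delta$. By the residue theorem and an integration by parts, this zero is

$$z_s(t)=-\frac1{2\pi i}\oint_{|z|=\delta}\log\Big(1-s\,\frac{n_D(t,z)}{\phi(t,z)}\Big)dz.\tag{5.3}$$

The formula shows that $z_s$ is small. Both $\phi$ and $n_D$ change sign under $(t,z)\mapsto(-t,-z)$, so $z_s$ is odd in $t$.

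For real $D$ the zero is real, and by (4.2) the distribution $F+sD$ has saddlepoint $\alpha+z_s$. The derivative in $s$ of the minimum value $m_{F+sD}(t,\alpha+z_s)$ is $-(\alpha+z_s)N_D(t,\alpha+z_s)$. Integrating over $s$, we obtain

$$e^{-I_F}-e^{-I_{F+D}}=\alpha\cdot(L_0D+\mathcal RD),\tag{5.4}$$

where, for real or complex $D$, we define

$$\mathcal RD(t)=\int_0^1\Big\{N_D(t,\alpha+z_s)-N_D(t,\alpha)+\frac{z_s\,N_D(t,\alpha+z_s)}{\alpha}\Big\}ds.\tag{5.5}$$

We claim that $\mathcal RD\in\mathcal Y$ and

$$\|\mathcal RD\|_*\le C\|D\|^2\qquad\text{for }\|D\|\le\rho_0.\tag{5.6}$$

Clearly $\mathcal RD$ is odd. The difference in (5.5) equals $z_s\int_0^1\partial_aN_D(t,\alpha+\xi z_s)\,d\xi$. By (4.3), both this difference and the numerator of the last term are products of two small quantities. Such a product and its first two derivatives are bounded by $C\|D\|^2e^{-7bA/8}$. Away from the origin, $1/\alpha$ and its first two derivatives are moderate. So (5.6) remains to be checked only near $t=0$.

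There, by (4.4), $\tau=\alpha(t)$ is a $C^2$ change of variable. The last term of (5.5) has the form $y_1y_2/\tau$, where $y_1,y_2$ are $C^2$ functions of $\tau$ vanishing at $0$. The quotients $y_i/\tau$ are $C^1$, with norm at most $C\|y_i\|_{C^2}$, and

$$\Big(\frac{y_1y_2}\tau\Big)''=y_1''\,\frac{y_2}\tau+y_2''\,\frac{y_1}\tau+2\tau\Big(\frac{y_1}\tau\Big)'\Big(\frac{y_2}\tau\Big)'.$$

Thus $y_1y_2/\tau$ is $C^2$, with norm at most $C\|y_1\|_{C^2}\|y_2\|_{C^2}$. This proves (5.6).

For fixed $t\ne0$, (5.3) and (5.5) show that $\mathcal RD(t)$ and its two derivatives depend holomorphically on $D$ along complex lines. Cauchy's estimate and (5.6) then give

$$\|\mathcal RD-\mathcal RD^*\|_*\le C\rho\,\|D-D^*\|\qquad\text{if }\|D\|,\|D^*\|\le\rho<\rho_0/2.\tag{5.7}$$

Let $\mathcal S$ be the set of real $D\in\mathcal X$ which extend $D_0$ and satisfy $\|D\|\le\rho$. It is closed, and it is non-empty when $\varepsilon/\rho$ is small. For $D\in\mathcal S$ the distribution $F+D$ belongs to $\mathcal G$. By (5.2) and the hypothesis of (ii), the left side of (5.4) is $o(t^2)$ as $t\to0$. Since $\alpha'(0)>0$, it follows that $-(\mathcal RD)'(0)=\ell(D_0)$, where $\ell$ now refers to $L_0$.

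Lemma 5.1 therefore defines a real extension $\mathcal TD$ of $D_0$ with $L_0(\mathcal TD)=-\mathcal RD$. By that lemma, (5.6) and (5.7),

$$\|\mathcal TD\|\le C(\varepsilon+\rho^2),\qquad\|\mathcal TD-\mathcal TD^*\|\le C\rho\,\|D-D^*\|.$$

Choose first $\rho$ and then $\varepsilon$ small. Then $\mathcal T$ is a contraction of $\mathcal S$ into itself. Its fixed point satisfies $L_0D+\mathcal RD=0$, and (5.4) gives $I_{F+D}=I_F$. □

NOTE 5.3. The perturbations with $u_H=u_F$ and $v_H=v_F$ already form an infinite-dimensional family, to which both parts of the theorem apply. In particular there are non-normal populations under which Huber's estimate has exactly the same large deviation rate, at every $t$, as under the normal population. We do not assert that one $G$ serves for both (i) and (ii).

For Huber's score $u_H$ and $v_H$ can be varied independently. Multiplying both by a factor near 1 and using (i), we see that the saddlepoint does not even determine the asymptotic variance. Taking $F_n=G$ shows that the continuity theorem of Takeuchi (2006) has no converse for a single clipped score.

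NOTE 5.4. The score $\tanh$ clipped at any finite $k$ satisfies (A. 2). The uniqueness in Theorem 2.2 is therefore destroyed by an arbitrarily small uniform change of the score. We have not classified all scores. For $\arctan$, for example, Proposition 2.4 gives generic uniqueness, and we do not know whether every distribution is determinate. Redescending scores are not covered here.
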